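\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\cost}{cost}

\title{Exact Capacity Is Undecidable for Abstracted Nanopore Channels\\ with One Noisy Level or Uncertain Dwell Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hulett, Chandak and Wootters modeled a nanopore sequencer as a mapping $f$ from windows of $k$ bases to $b$ current levels. They computed the capacity of this noiseless channel exactly, and proposed extending the theory to substitution and synchronization errors. We show that exact computation survives neither extension. Fix a power of two $b\ge4$, and take as input a balanced mapping of any window length. If one level is read as either of its neighbors with equal probability, and the others are read correctly, then it is undecidable whether the Shannon capacity exceeds one bit per base. In particular, the capacity threshold problem is undecidable for indecomposable finite-state channels. The same question is undecidable if all levels are read correctly but dwell times are unknown and unbounded. Both capacities can nevertheless be approximated to any precision. Equality of the capacities of two mappings remains undecidable under arbitrarily weak errors: when one level is misread with probability $1/N$ for a fixed integer $N\ge3$, and, for zero-error capacity, when dwell times vary by a fixed factor $\rho>1$. For the noiseless channel, deciding whether the capacity is at least one is PSPACE-complete.
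\end{abstract}

\section{Introduction}

A nanopore sequencer reads DNA by measuring a current that depends on the $k$ bases inside a pore. For DNA storage, the basic question is how many bits per base can be recovered from this signal. Four effects are involved: neighboring readings share bases, different windows can give the same current, the current is noisy, and the strand moves at an uneven speed.

Hulett, Chandak and Wootters~\cite{HCW} isolated the first two effects in a deterministic model, specified by a mapping $f$ from $k$-mers to $b$ levels. They gave an exponential-time algorithm that finds the capacity exactly, as the logarithm of an algebraic number, and they left open whether this computation is hard. Their larger aims were to restore the other two effects, and to understand how capacity varies with $f$, so that pore designs could be compared.

We show that there is a barrier to this program. Once either omitted effect is restored, even in a very simple form, no algorithm can decide whether a given pore carries more than one bit per base. The barrier concerns exact answers for general $f$. Our mappings have very long windows, and we claim no hardness for a fixed window such as $k=6$.

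The result for noise also concerns channels with memory in general. Our channel is a deterministic sliding window followed by memoryless noise, so it forgets its state completely after $k-1$ steps. A long computation therefore cannot be stored in the state. We place it in the optimality conditions for the input distribution. A new input raises the capacity of a channel exactly when its divergence from the optimal output distribution exceeds the capacity. This divergence is an expectation over the noise, and we make it encode the acceptance probability of a probabilistic automaton.

\textbf{Contributions.} In each statement $b$ is a fixed power of two, the mappings are balanced, and $k$ is part of the input. The first three items use $b\ge4$.
\begin{enumerate}
\item In Section~\ref{sec:threshold} we prove our main result. When one level is read as either neighboring level with probability $1/2$, and the other levels are noiseless, it is undecidable whether the Shannon capacity exceeds $1$.
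\item In Section~\ref{sec:weak} we treat weak noise. For every integer $N\ge3$, if the only error is that level $1$ is read as $0$ with probability $1/N$, it is undecidable whether two mappings have the same Shannon capacity.
\item In Section~\ref{sec:dwell} we treat zero-error capacity under uncertain dwell times. If the dwell times are unbounded, it is undecidable whether the capacity exceeds $1$, and the capacity can be the logarithm of a transcendental number. If they lie in $[1,\rho]$ for a fixed $\rho>1$, it is undecidable whether two mappings have the same capacity.
\item In Section~\ref{sec:pspace} we settle the complexity question of~\cite{HCW}. For every $b\ge2$, deciding whether the noiseless capacity is at least $1$ is PSPACE-complete.
\end{enumerate}

\subsection{Related Work}

Stochastic nanopore models were studied by Mao, Diggavi and Kannan~\cite{MDK}, and later in~\cite{MVS,RW,MV}. These works give capacity bounds and achievable rates. Our question is whether any general exact method can exist.

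The closest work on computability is by Elkouss and P\'erez-Garc\'ia~\cite{EP}, who showed that the capacity of an information-stable finite-state channel cannot be computed to within $1/5$; see also~\cite{BSP}. We share their starting point, the undecidability of probabilistic automata. However, their channel state is the state of the automaton, and they point out that their channels have long-term memory. Their inapproximability result cannot hold for a finite window (Lemma~\ref{lem:approx}), so a different mechanism is needed. Majumdar~\cite{Maj} gives an undecidability result for the exact \emph{feedback} capacity of unifilar channels. We know of no earlier undecidability result for the Shannon capacity, without feedback, of indecomposable finite-state channels with rational parameters.

In the noiseless setting, universality is PSPACE-complete for automata~\cite{MS}, and related problems are PSPACE-complete for general presentations of sofic shifts~\cite{CF}. These results do not cover the automata of~\cite{HCW}, whose underlying graph must be a complete de Bruijn graph.

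Several of our tools are borrowed. The marker construction in Section~\ref{sec:build} is a special case of Boyle's factor theorem~\cite{Boyle}, to which we add exact balance. Checking a counter machine with a min-plus automaton is the idea of Almagor, Boker and Kupferman~\cite{ABK}, in their proof of Krob's undecidability theorem~\cite{Krob}. Testing two numbers for equality by comparing their extreme with their mean goes back to Freivalds~\cite{Fre}. The greedy choice of run lengths under timing uncertainty appears in~\cite{SB,YCHW}.

\section{Abstract Models of the Nanopore Sequencer}\label{sec:model}

Let $\Sigma=\{A,C,G,T\}$ and $[b]=\{0,\dots,b-1\}$, where $b$ is a fixed power of two. Until Section~\ref{sec:pspace} we assume $b\ge4$. Logarithms are in base $2$.

\begin{definition}[Noiseless channel~\cite{HCW}]
A \emph{mapping} is a function $f:\Sigma^k\to[b]$, given as a table. It is \emph{balanced} if all levels have equally many preimages. The \emph{readout} of a strand is the sequence of values of $f$ on its consecutive windows. Let $L_f(m)$ be the set of readouts of length $m$. The capacity is $C_f=\lim_m\frac1m\log|L_f(m)|$.
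\end{definition}

\begin{definition}[Substitution errors]
Let $W$ be a memoryless channel on $[b]$. For $S\subseteq[b]^m$, let $\capa(S)$ be the maximum of $I(X;Y)$, where $X$ is supported on $S$ and $Y$ is obtained by applying $W$ to each coordinate. The Shannon capacity of $f$ followed by $W$ is
\[C_f^W=\lim_{m\to\infty}\tfrac1m\capa(L_f(m)).\]
\end{definition}

We use two kinds of noise. In both, every level other than $1$ is read correctly. The \emph{boundary noise} $B$ reads level $1$ as $0$ or $2$, each with probability $1/2$. The noise $Z_N$ reads level $1$ as $0$ with probability $1/N$, and correctly otherwise.

\begin{definition}[Uncertain dwell times]
Let $1<\rho\le\infty$. Each window stays in the pore for an arbitrary finite time between $1$ and $\rho$. The \emph{collapse} of a readout replaces each run of equal levels by a single symbol. Two readouts are \emph{confusable} if they can give the same current trace; that is, they have the same collapse, and the lengths of corresponding runs are within a factor $\rho$. Let $\alpha_\rho(S)$ be the largest size of a subset of $S$ with no two members confusable. The zero-error capacity is
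\[C_f^\rho=\limsup_{m\to\infty}\tfrac1m\log\alpha_\rho(L_f(m)).\]
\end{definition}

The number $C_f^\infty$ is also the Shannon capacity of the deterministic channel that outputs the collapse.

We need three standard facts about memoryless channels~\cite{Gal}. The third is the Kuhn--Tucker condition~\cite[Theorem 4.5.1]{Gal}.
\begin{enumerate}
\item[(F1)] $\capa(S\times S')=\capa(S)+\capa(S')$.
\item[(F2)] $2^{\capa(S\cup S')}\le2^{\capa(S)}+2^{\capa(S')}$, with equality if no output can come from both $S$ and $S'$.
\item[(F3)] Let $Q$ be the output distribution of an optimal input on $S$, and let $W_x$ be the output distribution of a word $x$. Then $\capa(S\cup\{x\})>\capa(S)$ if and only if $D(W_x\|Q)>\capa(S)$.
\end{enumerate}

The usual blocking argument shows that approximation is possible.

\begin{lemma}\label{lem:approx}
Given $f$ and a rational $\epsilon>0$, one can compute $C_f^\infty$ to within $\epsilon$. The same holds for $C_f^W$ if $W$ has rational entries.
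\end{lemma}
\begin{proof}
The sequence $c(m)=\capa(L_f(m))$ is subadditive, and each term is computable to any precision. Concatenating strands of length $m+k-1$, and ignoring the readings that straddle two of them, gives
\[\frac{c(m)}{m+k-1}\le C_f^W\le\frac{c(m)}m.\]
Similarly, $\alpha(m)=\alpha_\infty(L_f(m))$ is submultiplicative. Choose at least $\alpha(m)/m$ strands whose collapses are distinct and equally long, and concatenate $t$ of them. Each junction contributes between $0$ and $k$ level changes. These numbers and the collapse of the whole readout determine the $t$ strands. Hence
\[\frac{\log\alpha(m)-\log(m(k+1))}{m+k-1}\le C_f^\infty\le\frac{\log\alpha(m)}m.\]
Both gaps are $O((k+\log m)/m)$.
\end{proof}

\section{Building a Mapping}\label{sec:build}

Our reductions first design a set of readouts and then find a mapping that produces it. The mapping must send \emph{every} strand into this set, and it must be exactly balanced.

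\begin{lemma}\label{lem:realize}
Let $\mathcal G$ be a finite strongly connected directed multigraph with edge labels in $[b]$. Suppose that it has $O(3^T)$ paths of length $T$, and a loop labeled $j$ for every $j\in[b]$. Then one can compute a balanced mapping whose readouts are exactly the label sequences of paths in $\mathcal G$.
\end{lemma}
\begin{proof}
We turn each bi-infinite strand into a bi-infinite path, by a shift-invariant rule under which each edge depends on a bounded window. The mapping $f$ outputs the label of that edge.

Let $o_j$ be the vertex of a loop labeled $j$, and let $D$ be the number of vertices. Fix a shortest path between each ordered pair of vertices. A \emph{tour} from $u$ to $v$ follows these paths through $u,o_0,\dots,o_{b-1},v$, and takes the loop at $o_j$ some number $a_j\ge0$ of times. Tours exist of every length at least $(b+1)D$. The endpoints and the length determine $\sum_ja_j$, and this total can be divided among the levels arbitrarily.

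\emph{The rule.} Take a large $\ell\ge(b+1)D$, and let $T=10\ell$. The \emph{marker} is $\mu=A^{\ell-1}C$. Two markers cannot overlap, so their starting points cut a strand into \emph{segments} of length at least $\ell$, possibly infinite. The number $x_n$ of words of length $n$ avoiding $AC$ satisfies $x_n=4x_{n-1}-x_{n-2}$, and so $x_n\ge3.7^n$. Since $3.7^9>3^{10}$, for large $\ell$ we can assign to the paths $\pi$ of length $T$ distinct words $z_\pi$ of length $9\ell$ avoiding $AC$. A segment equal to $\mu z_\pi$ is a \emph{data segment} for $\pi$.

Attach a vertex to each marker. It is the first vertex of $\pi$ if the marker begins a data segment for $\pi$, and $o_0$ otherwise. Take a large $R\ge T$. Fill each segment with a path of the same length, joining the vertices at its ends, as follows.
\begin{enumerate}
\item A data segment for $\pi$ receives $\pi$, provided that $\pi$ ends at the vertex of the next marker.
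\item A segment of length at most $R$ that is not a data segment is called \emph{flexible}. It receives a tour. The numbers $a_j$ will be a function of the $\kappa$ bases beginning at its marker.
\item Every other segment receives the path that goes directly to $o_0$, loops there, and goes directly to its right endpoint. At an infinite end it just loops.
\end{enumerate}
This rule uses a bounded window. Every finite path occurs: extend it to a bi-infinite path, cut that into pieces $\pi$ of length $T$, and concatenate the words $\mu z_\pi$.

\emph{Balance.} Let the bases be independent and uniform. Call a position \emph{free} if it is one of the $\sum_ja_j$ loop steps of a flexible segment. Markers have density $4^{-\ell}$, so position $0$ fails to be free with probability at most
\[\bigl(T+(b+1)D\bigr)4^{-\ell}+\Pr[\text{the segment containing $0$ is longer than }R].\]
Choose $\ell$, and then $R$, to make this at most $1/b$. Let $p_j\le1/b$ be the probability that position $0$ is not free and has label $j$. By stationarity, $p_j$ is the expected density of such positions, so it does not depend on how loop steps are divided. It is a dyadic rational, because for any fixed local choice it is the probability of an event on a finite window.

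Choose $\kappa\ge R+T+\ell$ so that all the numbers $4^\kappa(1/b-p_j)$ are integers. A word $z\in\Sigma^\kappa$ determines whether a flexible segment begins at its first position, and if so, its number $m(z)$ of loop steps. Put $m(z)=0$ otherwise. By stationarity,
\[\sum_zm(z)=4^\kappa\Pr[0\text{ is free}]=\sum_j4^\kappa(1/b-p_j).\]
Since the totals agree, there are nonnegative integers $a_j(z)$ with $\sum_ja_j(z)=m(z)$ and $\sum_za_j(z)=4^\kappa(1/b-p_j)$. With this choice each level has probability exactly $1/b$.

Thus $f$ exists. It can be found by enumerating balanced mappings, since equality of regular languages is decidable.
\end{proof}

We always use this lemma in the following form. A \emph{pause} is a word
\[0^{a_0}\,3\;\,1^{a_1}\,3\;\,2^{a_2}\,0\;\,3^{a_3}\,0\;\cdots\;(b-1)^{a_{b-1}}\,0,\qquad a_0,\dots,a_{b-1}\ge1.\]
An automaton is \emph{normalized} if it has one initial state with no incoming transitions, one other final state with no outgoing transitions, and every state lies on an accepting path. A \emph{body automaton} is a normalized automaton whose transitions carry nonempty words over $[b]$, such that at every state
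\begin{equation}\label{eq:kraft}
\sum_{\text{outgoing transitions}}3^{-(\text{length of the word carried})}\le1.
\end{equation}
A \emph{frame} is a pause followed by an accepted word, its \emph{body}. Let $F(m)$ be the set of concatenations of frames with total length $m$.

\begin{lemma}\label{lem:frames}
From a body automaton one can compute a balanced $f$ such that, for every $W$ and $\rho$,
\[C_f^W=\limsup_m\tfrac1m\capa(F(m)),\qquad C_f^\rho=\limsup_m\tfrac1m\log\alpha_\rho(F(m)),\]
where $m$ ranges over lengths with $F(m)\ne\emptyset$.
\end{lemma}
\begin{proof}
Subdivide each transition into edges that carry single levels. Join the final state to the initial state by a path with $b$ loops that spells the pauses. Consider a random walk that takes each available pause edge with probability $1/3$, takes a transition of length $n$ with probability $3^{-n}$, and otherwise stops. This is possible by~\eqref{eq:kraft}. Each path of length $T$ has probability $\Omega(3^{-T})$ from its starting vertex, so there are $O(3^T)$ such paths. Let $f$ be given by Lemma~\ref{lem:realize}.

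Write $\nu$ for either $2^{\capa}$ or $\alpha_\rho$. It is monotone, and subadditive under unions. Clearly $F(m)\subseteq L_f(m)$. Conversely, by strong connectivity, each $c\in L_f(m)$ extends to a concatenation of frames $pcs$, with $p$ and $s$ of bounded length. Divide $L_f(m)$ into $O(m^2)$ classes according to $p$, $s$, and the levels and lengths of the first and last runs of $c$. On each class, the map $c\mapsto pcs$ preserves both mutual information and non-confusability. Hence
\[\nu(L_f(m))\le O(m^2)\max_{m\le m'\le m+O(1)}\nu(F(m')).\qedhere\]
\end{proof}

We will count frames with generating functions. For a nonzero power series $K$ with nonnegative coefficients and $K(0)=0$, the series $1/(1-K)=\sum_iK^i$ has radius of convergence
\[x_K=\sup\{x\ge0:K(x)<1\}.\]
Monotone convergence gives the following two facts.
\begin{enumerate}
\item[(G1)] If $K(1/2)=1$ then $x_K=1/2$. If $K(1/2)>1$ then $x_K<1/2$.
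\item[(G2)] If $1\le K(1/2)<\infty$ then $K(x_K)=1$. If also $K'(x)>K(x)$ on $(0,1/2]$ for another such series $K'$, then $x_{K'}<x_K$.
\end{enumerate}

\section{Computing the Capacity with Substitution Errors}\label{sec:noise}

In this section $W$ is $B$ or $Z_N$. A body will alternate noiseless headers, which spell a word $w$, with noisy slots.

A \emph{slot automaton} is a finite automaton whose transitions carry pairs $(\gamma,h)$, where $\gamma$ is a letter of an alphabet $\Gamma$ and the \emph{slot} $h$ lies in $\{0,1,2\}^\lambda$. For $w\in\Gamma^*$, let $S(w)$ be the set of concatenated slots along accepting paths that spell $w$. We require that $\mathcal L=\{w:S(w)\ne\emptyset\}$ be a nonempty prefix-free set of nonempty words.

\begin{lemma}\label{lem:slots}
Take a slot automaton and integers $e_\gamma$ for $\gamma\in\Gamma$, and put $e(w)=\sum_ie_{w_i}$. For every integer $\Lambda$ above a computable bound, one can compute a balanced $f$ with $C_f^W=\log(1/x_K)$, where
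\[K(x)=\Bigl(\frac{x^2}{1-x}\Bigr)^b\sum_{w\in\mathcal L}2^{\capa(S(w))-e(w)}(2x)^{\Lambda|w|}.\]
In particular, $K(1/2)=2^{-b}\sum_{w\in\mathcal L}2^{\capa(S(w))-e(w)}$.
\end{lemma}
\begin{proof}
Normalize the automaton. Give each letter $\gamma$ its own set of $2^{\Lambda-e_\gamma}$ \emph{headers} in $\{0,2,3\}^{\Lambda-\lambda}$. Replace each transition $(\gamma,h)$ by transitions carrying $uh$, one for each header $u$ of $\gamma$. For large $\Lambda$ there are enough headers and~\eqref{eq:kraft} holds, so Lemma~\ref{lem:frames} applies.

The \emph{shape} of a frame consists of $a_0,\dots,a_{b-1}$ and its sequence of headers. The noisy output of a word in $F(m)$ reveals its sequence of shapes, from left to right. Indeed, level $1$ is never read as $3$, so the pause can be parsed. The headers are noiseless and lie at known positions, and prefix-freeness shows where the body ends.

So different shape sequences have disjoint sets of outputs. The inputs with a given shape sequence form a product of sets $S(w)$ and fixed symbols. The sum of $2^{\capa(S(w))}x^{\text{length}}$ over all shapes is $K(x)$. By (F1) and (F2),
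\[2^{\capa(F(m))}=[x^m]\frac1{1-K(x)}.\qedhere\]
\end{proof}

\subsection{One Bit per Base}\label{sec:threshold}

We reduce from the emptiness problem for probabilistic automata, in a form due essentially to Condon and Lipton~\cite{CL}.

\begin{lemma}[{\cite[Theorem 1]{Rote}}]\label{lem:pfa}
Consider probabilistic finite automata with two input letters, a deterministic start state, and transition probabilities in $\{0,\frac12,1\}$. It is undecidable whether some word $w$ has acceptance probability $P(w)>1/2$.
\end{lemma}

\begin{theorem}\label{thm:main}
Fix a power of two $b\ge4$. Given a balanced mapping $f$, it is undecidable whether $C_f^B>1$, even under the promise that $C_f^B\ge1$.
\end{theorem}
\begin{proof}
Take an automaton as in Lemma~\ref{lem:pfa}. View it as a deterministic automaton that reads, with each letter $w_i$, a fair coin $y_i\in\{0,2\}$. For $w$ of length $m$, let $\beta=\beta(w,y)$ be $1$ if the coins $y_1,\dots,y_m$ lead to acceptance, and $0$ otherwise. Define
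\[S_0=\bigl\{\,y_110\;\;y_210\;\cdots\;y_m10\;\;y_{m+1}\beta\beta\;:\;y\in\{0,2\}^{m+1}\bigr\},\qquad x=(100)^{m+1}.\]
Let $\$$ be an end marker. There is a slot automaton with $\lambda=3$ and $S(w\$)=S_0\cup\{x\}$ for every $w$. One branch guesses the coins and tracks the state, and a second branch writes $x$.

The $2^{m+1}$ words of $S_0$ have disjoint sets of outputs, because $y$ is sent without noise. So $\capa(S_0)=m+1$, and the uniform input is optimal. Let $Q$ be its output distribution.

The output of $x$ is $y_100\cdots y_{m+1}00$, with $y$ uniform. Exactly one word of $S_0$ can produce this output, and it does so when its $m+2\beta$ ones are all read as $0$. The $Q$-probability of the output is therefore $2^{-(m+1)}2^{-(m+2\beta)}$. Hence
\[D(W_x\|Q)=\mathbb E_y\bigl[m+2\beta(w,y)\bigr]=m+2P(w).\]
By (F3), $\capa(S(w\$))$ equals $m+1$ if $P(w)\le1/2$, and exceeds $m+1$ otherwise.

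Apply Lemma~\ref{lem:slots} with $e_\gamma=3$ for the two input letters and $e_{\$}=2-b$. Then
\[K(1/2)\ge2^{-b}\sum_{m\ge0}2^m\cdot2^{m+1}\cdot2^{-3m+b-2}=1,\]
with equality exactly when $P(w)\le1/2$ for every $w$. By (G1), $C_f^B=1$ in that case, and $C_f^B>1$ otherwise.
\end{proof}

\begin{remark}
For $b=4$, the channel in Theorem~\ref{thm:main} has four inputs, three outputs, and transition probabilities in $\{0,\frac12,1\}$. Its state is the last $k-1$ inputs, so it is indecomposable.

By Lemma~\ref{lem:approx}, there is no computable function $\epsilon(k)>0$ such that $C_f^B>1$ implies $C_f^B>1+\epsilon(k)$. The theorem also limits formulas for capacity. Suppose that from $f$ one could compute an expression for $C_f^B$ by finitely many maximizations and minimizations of rational combinations of entropies, over finite distributions subject to rational polynomial constraints. Then ``$C_f^B>1$'' would be a sentence about the real exponential field. That theory is decidable if Schanuel's conjecture holds~\cite{MW}. So, assuming that conjecture, no such procedure exists.
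\end{remark}

\subsection{Arbitrarily Weak Noise}\label{sec:weak}

For weak noise, and again in Section~\ref{sec:dwell}, we use Conway's arithmetic form of counter machines~\cite{Con}. A \emph{system} consists of a modulus $M$, a positive integer $n_1$, a union $\mathcal H$ of residue classes modulo $M$, and a map $\varphi$ on the positive integers such that $\varphi(n)>n$ and $\varphi(n)/n$ depends only on $n\bmod M$.

A \emph{candidate} is a sequence of positive integers $n_1,\dots,n_T$ that starts at the given $n_1$ and has $n_T\in\mathcal H$. Its step $i<T$ is \emph{correct} if $n_{i+1}=\varphi(n_i)$. The candidate is correct if all its steps are.

\begin{lemma}[\cite{Min,Con}]\label{lem:conway}
It is undecidable whether a system with $n_1\notin\mathcal H$ has a correct candidate.
\end{lemma}
\begin{proof}
Halting is undecidable for two-counter machines. Give the instructions distinct primes $p_i>3$, and fix a prime $P>6\max_ip_i$. Represent instruction $i$ with counters $c,d$ by any number $p_i2^c3^dP^e$. The residue modulo $M=6\prod_ip_i$ reveals the instruction and both zero tests, so it determines a rational multiplier that executes the instruction. Let $\varphi$ apply this multiplier and a further factor $P$. On residues showing the halting instruction, no instruction, or several, let $\varphi(n)=Pn$. Let $\mathcal H$ consist of the multiples of the halting prime.
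\end{proof}

To write $n=r+hM$, with $1\le r\le M$, we use the \emph{block} $\mathsf a_r\mathsf b_r^h$. Each letter has two positive integer \emph{sizes} $(u,v)$. They are $(r,\varphi(r))$ for $\mathsf a_r$, and $(M,\varphi(r+M)-\varphi(r))$ for $\mathsf b_r$. Over the block, the sizes $u$ sum to $n$ and the sizes $v$ sum to $\varphi(n)$. The word of a candidate is the concatenation of its blocks, followed by $\$$. These words form a regular language.

\begin{theorem}\label{thm:weak}
Fix a power of two $b\ge4$ and an integer $N\ge3$. Given balanced mappings $f$ and $g$, it is undecidable whether $C_f^{Z_N}=C_g^{Z_N}$.
\end{theorem}
\begin{proof}
Until the last paragraph we measure information in units of $\log N$. Put $J=N-1$.

\emph{Testing one step.} A \emph{thin unit} is the single word $1^J$. A \emph{thick unit} is the set of words $1^{J-1}z$, where $z$ is a binary word of length $N^{2N}$ with exactly one $1$. A thin unit has capacity $0$. A thick unit is an erasure channel, with capacity $(1-1/N)\cdot2N=2J$. Every word of either kind has $J$ ones.

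For $t,n\ge1$, define a set $U(t,n)$ of binary words as follows. One coordinate is always $1$, and the rest form $N$ disjoint tracks. One track is active and the others are zero. When active, the first track holds $t$ thick units and $n$ thin units. Each other track, when active, holds $t$ thin units and $n$ thick units. Every word of $U(t,n)$ has $J(t+n)+1$ ones. Put
\[\sigma(t,n)=\capa(U(t,n))-J(t+n)-1.\]
If $t\ne n$, a single track achieves $2J\max(t,n)$, so $\sigma(t,n)\ge J|t-n|-1\ge1$.

If $t=n$, let $R$ be the active track, and write $I(X;Y)=I(R;Y)+I(X;Y\mid R)$. The output reveals $R$ unless all the ones on that track are lost, which has probability $N^{-2Jt}$ for every input. So the first term is at most $1-N^{-2Jt}$. The second is at most $2Jt$. The uniform input attains both bounds, and so
\[\sigma(t,t)=-N^{-2Jt}.\]

\emph{Testing a candidate.} For the word $w$ of a candidate, let
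\[S_0(w)=\prod_{i<T}U(\varphi(n_i),n_{i+1}).\]
A slot automaton produces this set, up to zero padding and an ordering of coordinates that depends only on $w$. A letter of sizes $(u,v)$ in block $i$ carries, on each track, $v$ of the first $\varphi(n_i)$ units of step $i$ and $u$ of the last $n_i$ units of step $i-1$, when those steps exist. The first letter of block $i+1$ carries the constant coordinate of step $i$. The automaton remembers the active tracks of two adjacent steps, and guesses which block is last.

Let $S_1(w)$ be $S_0(w)$ together with the zero word. All words of $S_0(w)$ have the same number $\omega$ of ones. Under any input on $S_0(w)$, the zero output therefore has probability $N^{-\omega}$, and the divergence of the zero word in (F3) is $\omega$. By (F1) and (F3),
\[\capa(S_1(w))>\capa(S_0(w))\iff\sum_{i<T}\sigma(\varphi(n_i),n_{i+1})<0.\]
For a correct candidate the sum is negative, since $n_1\notin\mathcal H$ forces $T\ge2$. Suppose instead that $E\ge1$ steps are incorrect. The correct steps form at most $E+1$ intervals. Within an interval the values $\varphi(n_i)$ strictly increase, so the interval contributes at least $-\sum_{t\ge1}N^{-2Jt}>-1/2$. The whole sum then exceeds $E-(E+1)/2\ge0$. Thus the two capacities differ exactly for correct candidates.

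\emph{The mappings.} Add to both slot automata a new one-letter word $\diamond$ with a zero slot, and set $e_\diamond=-b$. Since $\capa(S_1(w))\le\lambda|w|$ bits, we can choose the other $e_\gamma$ so large that both series $K_0,K_1$ of Lemma~\ref{lem:slots} are finite at $1/2$. Use the same $\Lambda$ for both. The word $\diamond$ ensures $K_0(1/2)\ge1$. If there is no correct candidate, then $K_0=K_1$. Otherwise $x_{K_1}<x_{K_0}$ by (G2). Lemma~\ref{lem:conway} completes the proof.
\end{proof}

\section{Computing the Capacity with Uncertain Dwell Times}\label{sec:dwell}

With uncertain timing, strands of different lengths can give the same signal, and the encoder should use the shortest. This minimization is the source of undecidability here.

A \emph{min-plus automaton} is a finite automaton with one initial state and a positive integer weight on each transition. For an accepted word $w$, $\cost(w)$ is the least total weight of an accepting path. As before, the accepted words must form a nonempty prefix-free set of nonempty words.

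Let $g_1=1$ and $g_{i+1}=\lfloor\rho g_i\rfloor+1$, and put $\theta_\rho(x)=\sum_ix^{g_i}$. For $\rho=\infty$ the sequence consists of $g_1$ alone.

\begin{lemma}\label{lem:minplus}
Let $L\ge4$. Suppose that a min-plus automaton has at most $3^{L-3}$ letters, at most $3^{L-3}$ transitions out of each state, and all weights at least $L$. Suppose also that any two weights $\omega,\omega'$ on the same letter satisfy $\omega-L+1\le\rho(\omega'-L+1)$. Then one can compute a balanced $f$ with $C_f^\rho=\log(1/x_K)$, where
\[K(x)=\bigl(x\,\theta_\rho(x)\bigr)^b\sum_wx^{\cost(w)}.\]
\end{lemma}
\begin{proof}
Normalize the automaton, which at most doubles the out-degrees. At least $3^{L-3}$ words in $\{0,1,2,3\}^L$ begin with $2$, end with $3$, and have no two equal neighbors. Assign distinct such words $c_\gamma$ to the letters. Let a transition with letter $\gamma$ and weight $\omega$ carry $c_\gamma$ followed by $\omega-L$ further copies of level $3$. This word has length $\omega$ and collapse $c_\gamma$. Condition~\eqref{eq:kraft} holds, so Lemma~\ref{lem:frames} applies.

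The \emph{signature} of a frame consists of its word $w$ and, for each $a_j$, the largest $g_i\le a_j$. No runs merge where pauses and transitions meet. So the collapse of a concatenation of frames determines its sequence of words $w$, by parsing from the left.

Two concatenations with the same signatures are confusable. For the pauses this follows from the definition of $g_i$, and for the bodies it follows from the hypothesis on weights. Conversely, represent each signature by its shortest frame, which uses run lengths $g_i$ and a cheapest accepting path. Distinct sequences of signatures then give non-confusable words, because $g_{i+1}>\rho g_i$.

The representatives have length generating function $K$. Writing $N_m=[x^m]\,1/(1-K(x))$, we obtain $N_m\le\alpha_\rho(F(m))\le\sum_{j\le m}N_j$, and the claim follows.
\end{proof}

To reach the threshold $1$, we need to know $\sum_wx^{\cost(w)}$ exactly when there is no correct candidate. We arrange this by adding words that cancel the dependence on $\varphi$.

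\begin{lemma}\label{lem:gadget}
From a system one can compute min-plus automata $\mathcal A_0,\mathcal A_1$ that accept the same words. Their costs agree except on the words of correct candidates, where $\mathcal A_1$ is cheaper by $1$. For $0<y\le1/2$, their series $A_i(y)=\sum_wy^{\cost_i(w)}$ are finite and satisfy
\[A_0(y)=\frac{y^{2n_1+2}}{1-y^2/(1-y^2)^2},\qquad
A_1(y)=A_0(y)+(1-y)\sum_{\substack{\text{correct}\\ \text{candidates}}}y^{1+2n_1+4(n_2+\dots+n_T)}.\]
\end{lemma}
\begin{proof}
An \emph{itinerary} is a sequence of positive integers $n_1,\dots,n_T$, starting at the given $n_1$, with a \emph{move} for each $i<T$. A move is either a \emph{wait} $g\ge0$ or a \emph{jump} $j$ with $0\le j<\varphi(n_i)$.

Write an itinerary as its blocks followed by $\$$. Record a wait by $g$ copies of a new letter after block $i$. Record a jump by attaching a digit $d\in\{0,\dots,v\}$ to each letter of block $i$. The digits must equal $v$ on an initial, possibly empty, stretch of letters, be less than $v$ on the next letter, and vanish afterwards. Their sum then takes each value $j<\varphi(n_i)$ exactly once. This encoding is injective, and its image is regular and prefix-free.

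The automaton $\mathcal A_0$ charges $2u$ for a block letter, $4d$ for its digit if it has one, and $2$ for each wait letter and for $\$$. At each block without digits, it chooses either a surcharge of $2v$ on the letters of that block, or a surcharge of $2u$ on the letters of the next block, if there is one. Thus
\[\cost_0=2+2\sum_in_i+\sum_{\text{jumps}}4j+\sum_{\text{waits}}2\bigl(g+\min(\varphi(n_i),n_{i+1})\bigr).\]
Put $z=y^2$ and $t=\varphi(n_i)$. Summing over the next move and the next integer gives the factor
\[\sum_{n\ge1}\frac{z^{n+\min(t,n)}}{1-z}+\sum_{0\le j<t}\sum_{n\ge1}z^{n+2j}
=\sum_{n\ge1}z^n\Bigl(\frac{z^{\min(t,n)}}{1-z}+\sum_{0\le j<\min(t,n)}z^j\Bigr)=\frac z{(1-z)^2}.\]
For the first equality, replace $n+j$ by $n$ in the double sum. The result does not depend on $t$ and is at most $4/9$. Summing over $T$ gives $A_0$.

The automaton $\mathcal A_1$ has one further branch. It accepts the words of candidates, which are itineraries whose moves are all waits with $g=0$. It charges $2u$ for every block letter, another $u$ outside the first block, another $v$ outside the last block, and $1$ for $\$$. Its total is
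\[1+2\sum_in_i+\sum_{i<T}\bigl(\varphi(n_i)+n_{i+1}\bigr)=\cost_0-1+\sum_{i<T}|\varphi(n_i)-n_{i+1}|.\]
This is below $\cost_0$ exactly for correct candidates, where $\cost_0=2+2n_1+4(n_2+\dots+n_T)$. The formula for $A_1$ follows.
\end{proof}

\begin{theorem}\label{thm:dwell}
Fix a power of two $b\ge4$.
\begin{enumerate}
\item Given a balanced $f$, it is undecidable whether $C_f^\infty>1$, even under the promise that $C_f^\infty\ge1$.
\item There is a balanced $f$ for which $2^{C_f^\infty}$ is transcendental.
\item Fix $1<\rho<\infty$. Given balanced $f$ and $g$, it is undecidable whether $C_f^\rho=C_g^\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Multiply the weights of $\mathcal A_1$ by a large integer $L$. The number $\tau=4^b-A_0(2^{-L})$ is rational and lies in $(0,4^b)$. Expand it as $\tau=\sum_{i\ge1}d_i2^{-Li}$, where $d_1=\lfloor2^L\tau\rfloor$ and the later digits are less than $2^L$. The digits are eventually periodic.

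Using new letters, add a branch that accepts the words $\diamond^{i-1}\mathsf e_h$ with $1\le h\le d_i$, and charges $L$ per letter. Periodicity makes this branch finite. Its series $\Phi(x)=\sum_id_ix^{Li}$ is a rational function over $\mathbb Q$, with $\Phi(1/2)=\tau$. The number of letters and the out-degrees are $O(2^L)$, so Lemma~\ref{lem:minplus} applies for large $L$. It gives
\begin{equation}\label{eq:K}
K(x)=x^{2b}\bigl(A_1(x^L)+\Phi(x)\bigr),\qquad K(1/2)=1+4^{-b}\bigl(A_1(2^{-L})-A_0(2^{-L})\bigr).
\end{equation}
By (G1), the capacity is $1$ if there is no correct candidate, and exceeds $1$ otherwise. Now use Lemma~\ref{lem:conway}.

(2) Apply the same construction with $M=1$, $\varphi(n)=2n$, $n_1=1$, and $\mathcal H$ the set of all integers. There is one correct candidate for each $T\ge1$, so
\[A_1(y)=A_0(y)+(1-y)\,y^{-5}\sum_{i\ge3}y^{2^i}.\]
By (G2), $K(x_K)=1$. If $x_K$ were algebraic, then~\eqref{eq:K} would make $\sum_{i\ge0}y^{2^i}$ algebraic at $y=x_K^L$. Mahler proved that this sum is transcendental at every algebraic $y$ with $0<|y|<1$~\cite{Mah}. Hence $2^{C_f^\infty}=1/x_K$ is transcendental.

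(3) Add a constant $\Lambda$ to every weight of $\mathcal A_0$ and $\mathcal A_1$. Then add to each automaton $4^b2^L$ new one-letter words of weight $L$. Choose $L$ large enough for the counting hypotheses of Lemma~\ref{lem:minplus}. Then choose $\Lambda\ge L$ large enough for its ratio hypothesis, using a fixed rational number in $(1,\rho]$ to do so effectively. The resulting series satisfy $1\le K_0(1/2)<\infty$. If there is no correct candidate, then $K_0=K_1$. Otherwise $K_1>K_0$ on $(0,1/2]$, and the capacities differ by (G2).
\end{proof}

\section{Complexity of the Noiseless Capacity}\label{sec:pspace}

We return to the model of~\cite{HCW}. For $b=2$, the problem below asks whether every binary word is a readout, which is the universality question raised there. A polynomial-time reduction needs a window of logarithmic length, so we give a direct construction.

\begin{theorem}\label{thm:pspace}
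Fix $b=2^\beta\ge2$. Given the table of a balanced mapping $f$, deciding whether $C_f\ge1$ is PSPACE-complete.
\end{theorem}
\begin{proof}
\emph{Membership.} Let $T$ be the transfer matrix of the subset automaton of~\cite{HCW}, indexed by the nonempty subsets of $\Sigma^{k-1}$. The largest row sum of $T^m$ is $|L_f(m)|$, so $T$ has spectral radius $2^{C_f}$. A nonnegative matrix $T$ has spectral radius less than $2$ if and only if all leading principal minors of $2I-T$ are positive~\cite[Chapter 6]{BP}. Integer determinants can be computed in space polylogarithmic in the size of the matrix~\cite{Ber,Bor}. Here the size is exponential and each entry is computable in polynomial space, so the test runs in polynomial space.

\emph{Construction.} It is PSPACE-hard to decide whether a nondeterministic automaton over $\{0,1\}$ accepts every word~\cite{MS}. Take one with $n$ states, and put $\ell=2+2\lceil\log n\rceil$. Define four binary \emph{tags} of length $L=\ell+5\beta+1$ by
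\[1^\ell\,0^{\beta i}\,1\,0^{\beta(5-i)},\qquad i=1,2,3,4.\]
The first three are \emph{live} and stand for $0$, $1$ and $\#$. The fourth is \emph{dead}. Distinct occurrences of tags cannot overlap, because a tag ends in $0$ and contains $1^\ell$ only at its start.

Regard a strand as a pair of binary sequences $(y,z)$. For each tag in $y$, the first $\ell$ bits of $z$ under it name a pair of states $(p,q)$, through a fixed surjection. A live tag is \emph{faulty} in each of the following cases:
\begin{enumerate}
\item it stands for a letter, and there is no transition from $p$ to $q$ on that letter;
\item it stands for $\#$, and $p$ is not accepting or $q$ is not initial;
\item it is immediately followed by a live tag whose first state is not $q$.
\end{enumerate}
Form $y'$ from $y$ by overwriting every faulty tag with the dead tag. The level at time $t$ is $y'_t\cdots y'_{t+\beta-1}$. It depends on a window of length at most $3L+\beta=O(\log n)$, so the table of $f$ can be written in polynomial time.

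\emph{Balance.} Overwriting a tag only moves an isolated $1$, which has at least $\beta$ zeros on each side within the tag both before and after the move. This preserves the number of occurrences of each word of length $\beta$. On a long interval, these counts in $y$ and $y'$ therefore differ only by a bounded amount. Taking expectations for a uniform strand shows that each level has probability $2^{-\beta}$.

\emph{Correctness.} Suppose that the automaton accepts every word. Pad any finite binary word with zeros to obtain $y$. Each maximal chain of adjacent live tags spells $w_0\#w_1\#\cdots\#w_r$, where the $w_i$ may be empty. Record an accepting run for each $w_i$ in $z$. Then no tag is faulty and $y'=y$. So $|L_f(m)|=2^{m+\beta-1}$, and $C_f=1$.

Suppose instead that $w$ is rejected. A live tag in $y'$ cannot overlap a dead tag, so it is a non-faulty tag of $y$. A chain spelling $\#w\#$ in $y'$ would therefore give an accepting run on $w$. Thus $y'$ avoids a fixed binary word, say of length $d$, and $C_f\le\frac1d\log(2^d-1)<1$.
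\end{proof}

\section{Conclusion}

Comparing the capacity of a balanced abstracted nanopore channel with one bit per base is PSPACE-complete. With at least four levels, it becomes undecidable after adding boundary noise on one level, or unbounded dwell times. A general theory of these channels must therefore rely on approximation, or on special structure in $f$.

Several questions remain. For $Z_N$ and for finite $\rho$, we proved undecidability only for comparing two mappings, and we do not know whether it holds for a rational threshold. Our proofs also use noiseless levels to parse the output, and they treat dwell times adversarially. They do not cover symmetric or Gaussian noise, or Shannon capacity under random dwell times. Finally, it would be useful to find physically natural classes of mappings for which exact comparison is decidable.

\end{document}
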